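# Variational Wasserstein gradient flow converges in Wasserstein distance with polynomial-size networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational JKO scheme computes the Wasserstein gradient flow of an $f$-divergence by training a transport map against a neural critic. A polynomial-size critic cannot certify closeness in Wasserstein distance, and an optimal GAN generator may therefore be far from its target. We prove that the proximal term of the JKO scheme removes this obstruction. The result holds for every $C^2$ function $f$ with $f''>0$, including the Jensen–Shannon divergence. The target is smooth but need not be log-concave, the initial density ratio is bounded above and below, and both have efficient network descriptions. We show that the composition of the learned maps converges in $L^2$ to the Lagrangian flow of the exact equation, with an error independent of the dimension. At any fixed accuracy, the network sizes and the number of samples are polynomial in the dimension. The maps are ReLU networks with no invertibility or Lipschitz constraint, and they are larger than their critics. We assume that each min-max problem is solved to a small tolerance.

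## 1 Introduction

The JKO scheme (Jordan et al., 1998) computes a Wasserstein gradient flow by a sequence of proximal steps. Fan, Zhang, Taghvaei and Chen (2022) made it usable with samples alone. They write an $f$-divergence as a supremum over a critic, restrict the critic and the transport map to neural networks, and solve one min-max problem per step. They report that the method scales well with the dimension and suffers less mode collapse than a GAN. They analyze its convergence for a spherical Gaussian target with linear maps, and leave the general case open.

There is good reason to doubt that the general case is true. A generator that is polynomially larger than its critic can fool it with a distribution on polynomially many points (Arora et al., 2017). Under a cryptographic assumption, a generator can even fool all polynomial-size Lipschitz ReLU critics while remaining far from the target in Wasserstein distance (Chen et al., 2022). So the restricted objective does not control the Wasserstein error. Moreover, restricting the critic gives up the convexity on which the usual stability theory of the JKO scheme rests.

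We show that the scheme converges nevertheless. The critic only forces the iterates to *look* correct to small networks. But a map that looks correct must spend at least the kinetic energy of the exact flow, and a nearly optimal map spends no more. Its displacement is then close to the exact velocity, and the trajectories themselves are correct.

This paper makes three contributions.

i) We prove that the sample-based min-max scheme converges to the gradient flow in $W_2$, trajectory by trajectory and in objective value (Theorem 4.2). The error bound is dimension-free. No displacement convexity is assumed, and neither is network approximability of the solution.

ii) We deduce that, under a Poincaré inequality, the scheme learns its target in $W_2$ from polynomially many samples (Corollary 4.3). With the same networks and no proximal term, nearly optimal maps can have error of order $\sqrt n$ in dimension $n$.

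iii) We develop a calculus of variations for the restricted objective, including a maximum principle, a regularity estimate and an Euler–Lagrange equation (Section 4.2).

**Related works:** Caucheteux et al. (2026) show that the scheme of Fan et al. is equivalent to those of Lin et al. (2021) and Choi et al. (2024), and interpret parametric versions as projected flows. Huang and Zhang (2023) study the exact Jensen–Shannon flow. Existing error bounds for neural transport schemes start from an accuracy or approximability hypothesis on the learned step (Cheng et al., 2024; Li and Liu, 2026; Seo et al., 2026). Kernel critics are studied by Glaser et al. (2021), Stein et al. (2024) and Chen et al. (2024). The finite-particle bounds in that line of work deteriorate as the regularization is removed. Wasserstein guarantees for GANs either have rates that degrade with the dimension or use structure such as invertible generators with matched critics (Liang, 2021; Bai et al., 2019). We know of no earlier Wasserstein guarantee with polynomial sample size for an adversarial scheme with unconstrained ReLU maps.

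Several of our tools are borrowed. The pigeonhole argument over network sizes is that of Błasiok et al. (2024). Proposition 4.5 is a form of the dense model theorem (Reingold et al., 2008), combined with the maximum principle for JKO steps (Agueh, 2005). Approximating diffusion semigroups by networks through Monte Carlo follows Jentzen et al. (2021). The final stability estimate adapts Crippa and De Lellis (2008); see Ambrosio et al. (2018) for a dimension-free version.

## 2 Background

### 2.1 Optimization problem

Fix $f\in C^2(0,\infty)$ with $f''>0$ and $f(1)=0$. For a target $Q=e^{-V}dx$ on $\mathbb R^n$, the objective is
$$\mathcal F(\rho Q)=\int f(\rho)\,dQ .$$
Let $f^*$ be the convex conjugate of $f$. Put $\Phi(r)=rf'(r)-f(r)=f^*(f'(r))$, so that $\Phi'(r)=rf''(r)>0$. The three objectives of Fan et al. are all of this form.

| Objective | $f(r)$ | $\Phi(r)$ |
|---|---|---|
| Kullback–Leibler | $r\log r$ | $r$ |
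| Generalized entropy relative to $Q$ | $(r^\alpha-r)/(\alpha-1)$, $\alpha>1$ | $r^\alpha$ |
| Jensen–Shannon | $r\log r-(1+r)\log\frac{1+r}2$ | $\log\frac{1+r}2$ |

### 2.2 Wasserstein gradient flow

Let $L=\Delta-\nabla V\cdot\nabla$. The gradient flow of $\mathcal F$ from $P_0=\rho_0Q$ is $P_t^*=\rho_tQ$, where
$$\partial_t\rho=L\Phi(\rho).\tag{1}$$
Its velocity is $v_t^*=-\nabla f'(\rho_t)$. Under the assumptions below, the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) provides a process $Z$ with
$$\dot Z_t=v_t^*(Z_t),\qquad Z_t\sim P_t^* .$$
We call any such process the Lagrangian flow.

### 2.3 Variational JKO scheme

For a positive function $u$, called the critic, set
$$\mathcal V(P,u)=\int f'(u)\,dP-\int\Phi(u)\,dQ .$$
Then $\mathcal F(P)=\sup_u\mathcal V(P,u)$, attained at $u=dP/dQ$ (Nguyen et al., 2010). With step size $a$, the variational JKO step is $P_{k+1}=T_k\sharp P_k$, where $T_k$ solves
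$$\min_T\ \sup_u\ \Big\{\frac1{2a}\int|T(x)-x|^2dP_k+\mathcal V(T\sharp P_k,u)\Big\}.$$

## 3 Methods and algorithms

### 3.1 Parametrization of $T$ and $u$

A *network of size $m$* has $m$ ReLU units. Each unit acts on an affine function of the input and the earlier units, and the output is affine in the input and all units. Weights are arbitrary real numbers. Fix $\beta\ge2$ and $I=[1/(2\beta),2\beta]$.

- $\mathcal H_m$ consists of the networks of size at most $m$ with values in $I$.
- $\mathcal T_\ell$ consists of the maps $T=\mathrm{id}+w$, where $w$ is a network of size at most $\ell$, $|w|\le\ell$, and $\det\nabla T\ne0$ almost everywhere.

The determinant condition is generic and serves only to keep $P_k$ absolutely continuous. It does not make $T$ injective. Write
$$F_m(P)=\sup_{u\in\mathcal H_m}\mathcal V(P,u),\qquad \Psi_k(T;m)=\frac1{2a}\int|T(x)-x|^2dP_k+F_m(T\sharp P_k).$$

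### 3.2 Network sizes and the algorithm

Let $D\ge\max(n,2)$ be an integer measuring the size of the problem. Given integers $K,J,\gamma$, define for $0\le i\le KJ$
$$m_i=D^{\gamma^{KJ+1-i}},\qquad \ell_i=(i+1)\,m_0^\gamma,\qquad N=m_0^{\gamma^2}.\tag{2}$$
Thus critics shrink and maps grow as $i$ increases. For fixed $K,J,\gamma$, all these numbers are polynomial in $D$.

> **Algorithm 1: Variational JKO**
>
> **Input:** step size $a$, tolerance $\delta$, integers $K,J,\gamma$, and independent samples $y_1,\dots,y_N\sim Q$.
>
> **For** $k=0,\dots,K-1$:
> 1. Draw $i_k$ uniformly from $\{kJ,\dots,kJ+J-1\}$.
> 2. Draw $x_1,\dots,x_N\sim P_k$ by pushing fresh samples of $P_0$ through $T_0,\dots,T_{k-1}$.
> 3. Let $T_k$ be any map that minimizes over $\mathcal T_{\ell_{i_k}}$, to within $\delta$,
> $$\sup_{u\in\mathcal H_{m_{i_k}}}\frac1N\sum_{j=1}^N\Big[\frac{|T(x_j)-x_j|^2}{2a}+f'(u(T(x_j)))-\Phi(u(y_j))\Big].$$
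> 4. Set $P_{k+1}=T_k\sharp P_k$.
>
> **Output:** $T_0,\dots,T_{K-1}$.

Step 3 is the min-max problem of Fan et al. We have added only a rule for choosing the network sizes. The algorithm never evaluates $V$, a density or a Jacobian.

## 4 Theoretical results

### 4.1 Convergence to the gradient flow

A function $g$ on $\mathbb R^n$ is *$(D,q)$-approximable* if, for every $R\ge2$, we have $|g|\le(DR)^q$ on the ball $B_R$, and some network of size at most $(DR)^q$ is within $1/R$ of $g$ on $B_R$.

**Assumption 4.1.**

1. $V$ is smooth, $\nabla^2V$ and $\nabla^3V$ have operator norm at most $\beta$, and $\int|x|^2dQ\le D$.
2. $1/\beta\le\rho_0\le\beta$ and $\int|\nabla\rho_0|^2dQ\le\beta$.
3. $\nabla V$ and $\rho_0$ are $(D,q)$-approximable.

For example, take $P_0=\mathcal N(0,I_n)$ and $Q\propto e^{-g}P_0$, where $g$ is the Gaussian smoothing of any bounded network of polynomial size. Then $\beta$ and $q$ do not depend on $n$, although $g$ may depend on every coordinate and $Q$ need not be log-concave.

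With the trained maps held fixed, let $X_0=Z_0\sim P_0$ be a fresh sample and put $X_{k+1}=T_k(X_k)$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and fix $t_*\ge1$. There are constants $C,a_0>0$, depending only on $f,\beta,t_*$, with the following property. For every $a\le a_0$ and $\varepsilon\in(0,1)$ there are $\delta,J,\gamma$, depending only on $f,\beta,q,t_*,a,\varepsilon$, such that with probability at least $1-\varepsilon$, Algorithm 1 with $K=\lceil t_*/a\rceil$ satisfies*
$$\max_{k\le K}W_2^2(P_k,P^*_{ka})\ \le\ \mathbb E\max_{k\le K}|X_k-Z_{ka}|^2\ \le\ \frac{C}{(\log(1/a))^{1/4}},\tag{3}$$
$$\max_{k<K}\big|F_{m_{i_k}}(P_{k+1})-\mathcal F(P^*_{(k+1)a})\big|\le Ca^{1/16}.\tag{4}$$

The norm in (3) is the Euclidean norm, with no normalization by the dimension. The number of steps and the tolerance are also independent of the dimension.

**Corollary 4.3.** *Suppose in addition that $Q$ satisfies a Poincaré inequality with constant $\beta$. For every $\varepsilon>0$, the parameters can be chosen so that $W_2(P_K,Q)\le\varepsilon$ with probability at least $1-\varepsilon$, with all network sizes and $N$ at most $D^{C(f,\beta,q,\varepsilon)}$.*

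**Remark (the proximal term is essential).** Take $Q=P_0=\mathcal N(0,I_n)$ and delete the transport cost. The construction in Lemma A.4 then gives a map in the same class that concentrates the mass near polynomially many samples of $Q$ and is optimal up to $O(\delta)$. Its $W_2$ error is of order $\sqrt n$ for large $n$. This is the example of Arora et al. (2017).

**Remark (some overlap is necessary).** In dimension one, take $P_0=\mathcal N(R,1)$ and $Q=\mathcal N(0,1)$. Add to $V$ a smooth convex function that vanishes for $x\le R/2$ and has slope one for $x\ge R/2+1$. This changes $Q$ by $O(e^{-R^2/8})$ in total variation. For large $R$, it shifts the mean of the KL flow at time $1/2$ by about $1-e^{-1/2}$. So no method that sees $Q$ only through samples can follow both flows with $o(e^{R^2/8})$ samples.

### 4.2 Calculus for the restricted objective

The theorem follows from five propositions, proved in Appendix A under Assumption 4.1. We use these conventions.

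- $C,c>0$ depend only on $f,\beta,t_*$. Parameters are chosen in the order $a,\delta,J,\gamma$.
- $o(1)$ is a quantity bounded by a function of $(f,\beta,t_*,a,\delta)$ that tends to zero with $\delta$, provided $\gamma$ is large enough.
- A *bounded* test function has a bound depending only on $f,\beta,t_*,a$.
- For $s\ge D$, a function is *$s$-simple* if it is $(s,q')$-approximable, where $q'$ may depend on $f,\beta,q,t_*,a,\delta$ but not on $\gamma$. A statement about all simple functions holds for any prescribed exponent, with $\gamma$ chosen afterwards. Only finitely many exponents occur in the proof.
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$, with the Hilbert–Schmidt norm on matrices.

Put $s_k=m_{i_k+1}$, so that $m_{i_k}=s_k^\gamma$ and $s_0\ge s_1\ge\dots\ge D$. Put $d_k^2=\mathbb E|X_{k+1}-X_k|^2$.

First, a larger map facing a smaller critic cannot do much better than $T_k$.

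**Proposition 4.4.** *With probability at least $1-\varepsilon$, for all $k<K$,*
$$\Psi_k(T_k;m_{i_k})\le\inf_{T\in\mathcal T_{\ell_{i_k+1}}}\Psi_k(T;s_k)+3\delta.\tag{5}$$
*Moreover, (5) implies $\sum_kd_k^2\le Ca$ and $\mathbb E|X_k|^2\le CD$.*

From now on we assume (5), and use nothing else about the training. The actual density of $P_k$ may be very irregular, but small networks see a bounded one.

**Proposition 4.5.** *Set $r_0=\rho_0$. For each $k<K$ there is an $s_k$-simple function $r_{k+1}$ with values in $[1/\beta,\beta]$ such that, for all bounded $s_k$-simple $g$,*
$$\int g\,dP_{k+1}=\langle g,r_{k+1}\rangle+o(1),\qquad F_{m_{i_k}}(P_{k+1})=\int f(r_{k+1})\,dQ+o(1).\tag{6}$$

These densities do not oscillate at fine scales, and they satisfy the optimality conditions of an exact JKO step.

**Proposition 4.6.** *With $\tau=a^2$,*
$$\|r_{k+1}-e^{\tau L}r_{k+1}\|\le Ca^{1/4}+o(1).\tag{7}$$
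*Let $\psi$ be smooth, bounded and $s_k$-simple. Suppose $|\nabla\psi|$, $|\nabla^2\psi|_{\rm op}$ and $|L\psi|$ are at most $A$, where $A$ depends only on $f,\beta,t_*,a$. Then*
$$\mathbb E\big[(X_{k+1}-X_k)\cdot\nabla\psi(X_{k+1})\big]=a\langle\Phi(r_{k+1}),L\psi\rangle+o(1).\tag{8}$$
*If also $aA\le1/2$, then*
$$\frac{d_k^2}{2a}+\int\big(f(r_{k+1})-f(r_k)\big)dQ\le\frac a2\mathbb E|\nabla\psi(X_k)|^2-a\langle\Phi(r_k),L\psi\rangle+CA^2a^2+o(1).\tag{9}$$

The first two conditions identify the densities.

**Proposition 4.7.** *For all $k\le K$,*
$$a\sum_{j\le K}\|r_j-\rho_{ja}\|^2\le Ca^{1/4}+o(1),\qquad \int f(r_k)\,dQ\ge\mathcal F(P^*_{ka})-Ca^{1/16}-o(1).\tag{10}$$

The third condition then identifies the displacements.

**Proposition 4.8.** *Inequality (4) holds for small $\delta$. There are also bounded $D$-simple vector fields $v_k$ with*
$$a\sum_{k<K}\big(\|\nabla v_k\|^2+\|v_k\|_{L^4(Q)}^4\big)\le C,\tag{11}$$
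*such that the errors $\zeta_k=X_{k+1}-X_k-av_k(X_k)$ and $\zeta_k'=Z_{(k+1)a}-Z_{ka}-av_k(Z_{ka})$ satisfy*
$$\sum_{k<K}\big((\mathbb E|\zeta_k|^2)^{1/2}+(\mathbb E|\zeta'_k|^2)^{1/2}\big)\le Ca^{1/32}+o(1).\tag{12}$$

Thus $X$ and $Z$ nearly solve the same difference equation. Appendix A.9 shows that this equation is stable, using only information about $X_k$ that is visible to small networks.

## 5 Conclusion

The variational JKO scheme follows the true gradient flow in Wasserstein distance, although its critics are too weak to measure that distance. The proximal term is what closes the gap.

The result has three limitations. It assumes near-global solutions of the min-max problems, so it does not analyze gradient training. The degree of the polynomial grows very quickly with the accuracy, so (2) is not a practical prescription. The density ratio must be bounded above and below, which excludes vacuum regions such as those of the Barenblatt profile, and also starts that are far from the target.

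## References

- M. Agueh. Existence of solutions to degenerate parabolic equations via the Monge–Kantorovich theory. *Adv. Differential Equations*, 2005.
- L. Ambrosio, E. Bruè, D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Adv. Math.*, 2018.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- L. Ambrosio, A. Mondino, G. Savaré. Nonlinear diffusion equations and curvature conditions in metric measure spaces. *Mem. AMS*, 2019.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.
- Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019.
- A. Berger, H. Brezis, J. Rogers. A numerical method for solving the problem $u_t-\Delta f(u)=0$. *RAIRO Anal. Numér.*, 1979.
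- J. Błasiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.
- P. Caucheteux, C. Bonet, A. Korba. A unifying view of variational generative Wasserstein flows. *ICML*, 2026. arXiv:2605.31369.
- S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. arXiv:2201.07206, 2022.
- Z. Chen, A. Mustafi, P. Glaser, A. Korba, A. Gretton, B. Sriperumbudur. (De)-regularized maximum mean discrepancy gradient flow. arXiv:2409.14980, 2024.
- X. Cheng, J. Lu, Y. Tan, Y. Xie. Convergence of flow-based generative models via proximal gradient descent in Wasserstein space. *IEEE Trans. Inf. Theory*, 2024.
- J. Choi, J. Choi, M. Kang. Scalable Wasserstein gradient flow for generative modeling through unbalanced optimal transport. *ICML*, 2024.
- G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 2008.
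- B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. IHP C*, 1990.
- K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 1994.
- J. Fan, Q. Zhang, A. Taghvaei, Y. Chen. Variational Wasserstein gradient flow. *ICML*, 2022. arXiv:2112.02424.
- P. Glaser, M. Arbel, A. Gretton. KALE flow: a relaxed KL gradient flow for probabilities with disjoint support. *NeurIPS*, 2021.
- Y.-J. Huang, Y. Zhang. GANs as gradient flows that converge. *JMLR*, 2023.
- A. Jentzen, D. Salimova, T. Welti. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. *Commun. Math. Sci.*, 2021.
- R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.
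- Q. Li, H. Liu. Variational neural transport for aggregation-diffusion equations. arXiv:2610.12745, 2026.
- T. Liang. How well generative adversarial networks learn distributions. *JMLR*, 2021.
- A. T. Lin, W. Li, S. Osher, G. Montúfar. Wasserstein proximal of GANs. arXiv:2102.06862, 2021.
- X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*, 1962.
- O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- G. Seo, C. Kim, H. Son, H. J. Hwang. A neural JKO scheme for Hellinger–Kantorovich gradient flows via Monge-growth pairs. arXiv:2610.07602, 2026.
- V. Stein, S. Neumayer, N. Rux, G. Steidl. Wasserstein gradient flows for Moreau envelopes of f-divergences in reproducing kernel Hilbert spaces. arXiv:2402.04613, 2024.

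## Appendix A. Proofs

Sections A.1 and A.2 collect estimates for the equation and for networks. Sections A.3–A.8 prove the five propositions, and Section A.9 proves the theorem. We always assume $\delta\le a^2$.

### A.1 Dimension-free estimates

Since $\int\nabla V\,dQ=0$, we have $|\nabla V(x)|\le\beta(\sqrt D+|x|)$. For $0<t\le1$,
$$|\nabla e^{tL}g|\le C\|g\|_\infty t^{-1/2},\qquad|\nabla^2e^{tL}g|_{\rm op}\le C\|g\|_\infty t^{-1}.\tag{13}$$
To see this, let $U$ be the diffusion with generator $L$ started at $x$. The Bismut–Elworthy–Li formula (Elworthy and Li, 1994) reads
$$\partial_e e^{tL}g(x)=\frac{1}{\sqrt2\,t}\,\mathbb E\Big[g(U_t)\int_0^t\partial_eU_s\cdot dB_s\Big].$$
By Assumption 4.1 and Gronwall's inequality, $\partial_eU_s$ and $\partial_e\partial_{e'}U_s$ are bounded by $C$ for unit vectors $e,e'$ and $s\le1$. This gives the first estimate. For the second, apply the formula at time $t/2$ to $e^{tL/2}g$ and differentiate.

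For bounded $g$ in the domain of $L$,
$$\|\nabla^2g\|^2\le\|Lg\|^2+\beta\|\nabla g\|^2,\qquad\|\nabla g\|_{L^4(Q)}^2\le\|g\|_\infty\big(\|Lg\|+2\|\nabla^2g\|\big).\tag{14}$$
The first is Bochner's inequality. The second follows from
$$\int|\nabla g|^4dQ=-\int g\,\big(|\nabla g|^2Lg+2\nabla^2g(\nabla g,\nabla g)\big)dQ,$$
applied to $e^{tL}g$ before letting $t\to0$.

Extend $\Phi$ affinely outside $I$ to an increasing $C^1$ bi-Lipschitz function. Equation (1) then has a unique solution and obeys the comparison principle (Ambrosio et al., 2019, Theorem 3.4). Hence $1/\beta\le\rho_t\le\beta$. Put $p_t=f'(\rho_t)$. Testing (1) with $\partial_t\Phi(\rho)$ gives
$$\sup_t\|\nabla\rho_t\|^2+\int_0^{t_*+2}\big(\|\partial_t\rho_t\|^2+\|Lp_t\|^2\big)dt\le C.\tag{15}$$
The bound on $Lp_t$ uses the chain rule and (14) for $\Phi(\rho_t)$, since $p_t$ is a $C^2$ function of $\Phi(\rho_t)$. In particular $\|\rho_t-\rho_{t'}\|\le C|t-t'|^{1/2}$. Testing with $p_t$ gives
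$$\mathcal F(P_0)-\mathcal F(P_t^*)=\int_0^t\!\!\int|v_s^*|^2\rho_s\,dQ\,ds.\tag{16}$$
We also use $\|g-e^{tL}g\|\le\sqrt t\,\|\nabla g\|$ and similar consequences of the spectral theorem.

### A.2 Three lemmas on networks

**Lemma A.1.** *Let $s\ge2$, and let $\mathcal W$ be a class of networks whose size, input and output dimensions, and sup norm are at most $s$. Let $G$ be $s$-Lipschitz on their range, and let $\xi_1,\dots,\xi_N$ be independent. For an absolute constant $C_0$,*
$$\mathbb E\sup_{w\in\mathcal W}\Big|\frac1N\sum_j\big(G(w(\xi_j))-\mathbb EG(w(\xi_j))\big)\Big|\le s^{C_0}N^{-1/2}.$$

*Proof.* Each output has $O(s^2)$ parameters and is computed with $O(s^2)$ arithmetic operations and comparisons. Its pseudo-dimension is therefore $O(s^4)$ (Anthony and Bartlett, 1999, Theorem 8.4). So the empirical $L^2$ covering number of $G\circ\mathcal W$ at scale $\eta$ is at most $(s^{O(1)}/\eta)^{O(s^5)}$. Apply symmetrization and Dudley's entropy integral. ∎

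In the next two lemmas, "simple" means $s$-simple. "Polynomial" means at most $(sR)^{q'}$, on $B_R$ when referring to a function.

**Lemma A.2.** *Simple functions are closed under the following operations:*

- *sums of polynomially many terms, and products;*
- *composition with a polynomially Lipschitz function of one variable;*
- *forming $g\circ S$, where $g,S$ are simple and $g$ is polynomially Lipschitz;*
- *taking the gradient, when the Hessian is polynomially bounded.*

*Also, for simple $g$ and each $R$ there is a network $\tilde g$ of polynomial size and sup norm such that $|\tilde g-g|\le1/R$ on $B_R$ and $|\tilde g|\le|g|+1/R$ everywhere.*

*Proof.* Use piecewise linear interpolation for functions of one variable, the identity $4xy=(x+y)^2-(x-y)^2$ for products, and finite differences for gradients. For the last claim, approximate $g$ on the cube $[-R-1,R+1]^n$, and let $\Lambda$ be a polynomial bound for the approximant there. Clip each coordinate to $[-\Lambda\chi,\Lambda\chi]$, where $\chi(x)=\min\{1,(R+1-|x|_\infty)_+\}$. ∎

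**Lemma A.3.** *Let $\sigma\in[s^{-q'},1]$. Let $b_t$ be simple uniformly in $t$, with $|b|\le b_*\le s^{q'}$ and Lipschitz constant at most $s^{q'}$ in $(t,x)$. Let $\mathsf K$ be the transition kernel from time $0$ to time $1$ of*
$$dU_t=(b_t-\sigma\nabla V)(U_t)\,dt+\sqrt{2\sigma}\,dB_t.\tag{17}$$
*For each $R$ there is a random network $w_\omega$, of polynomial size and sup norm, such that:*

1. *$x+w_\omega(x)$ has a density for every $x$;*
2. *its law is within $1/R$ of $\mathsf K(x,\cdot)$ in total variation for $x\in B_R$;*
3. *$(\mathbb E|w_\omega(x)|^2)^{1/2}\le C\big(b_*+1/R+\sigma(\sqrt D+|x|)+\sqrt{\sigma n}\big)$ for every $x$.*

*Moreover, $\mathsf Kg$ is simple whenever $g$ is simple and $\|g\|_\infty\le s^{q'}$.*

*Proof.* By Gronwall's and Doob's inequalities, the process started in $B_R$ leaves a ball of polynomial radius with probability at most $1/(3R)$. Run the Euler scheme with step $\Delta t$, using drift networks from Lemma A.2 that have accuracy $\eta$ on that ball.

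Stop both processes on leaving the ball. By Girsanov's theorem, their relative entropy is $1/(4\sigma)$ times the expected integrated squared difference of the drifts. This is at most a polynomial times $\Delta t+\eta^2$. By Pinsker's inequality, inverse polynomial choices of $\Delta t$ and $\eta$ make the total variation distance at most $1/(3R)$.

Now condition each Gaussian increment to lie in a centered ball of polynomial radius. This costs another $1/(3R)$. The increments remain independent, centered and absolutely continuous, and their variances decrease. With $\omega$ the list of increments, we obtain (1) and (2). The discrete Gronwall inequality gives (3).

For the last claim, replace $g$ by an approximant $\tilde g$ that is accurate on a sufficiently large ball. The functions $\omega\mapsto\tilde g(x+w_\omega(x))$, indexed by $x$, form a class of polynomial-size networks. By Lemma A.1, an average over polynomially many fixed values of $\omega$ approximates their expectations uniformly in $x$. ∎

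Taking $b=0$ shows that $e^{tL}g$ is simple for $s^{-q'}\le t\le1$. By (13), its time derivative is polynomially bounded. Riemann sums then show that its integrals over such times are simple. So are the gradients of these functions, by (13) and Lemma A.2.

### A.3 Proof of Proposition 4.4

Constant critics show $F_m\ge0$, and clearly $F_m\le C$. Condition on the steps before $k$. The values
$$\nu_i=\inf_{T\in\mathcal T_{\ell_i}}\Psi_k(T;m_i)$$
are nonincreasing in $i$. They lie in $[0,C]$ because the identity is admissible. At most $C/\delta$ indices therefore have $\nu_i-\nu_{i+1}>\delta$. Choose $J\ge2CK/(\delta\varepsilon)$. With probability at least $1-\varepsilon/2$, none of the $i_k$ is such an index.

Apply Lemma A.1 to the three terms of the empirical objective. By (2) and Markov's inequality, for large $\gamma$ the empirical and population objectives differ uniformly by at most $\delta/2$ at all steps, with probability at least $1-\varepsilon/2$. Then $T_k$ is a $2\delta$-minimizer of the population objective, and (5) follows.

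Taking $T=\mathrm{id}$ in (5) and using the monotonicity of $m_i$ gives
$$\frac{d_k^2}{2a}+F_{m_{(k+1)J}}(P_{k+1})\le F_{m_{kJ}}(P_k)+3\delta .$$
Summing gives $\sum_kd_k^2\le Ca$. Hence $\sum_kd_k\le C$, which gives the moment bound. ∎

### A.4 Randomized competitors

In Sections A.4–A.6 we fix $k$ and write $i=i_k$, $s=s_k$, $X=X_k$ and $Y=X_{k+1}$. "Simple" means $s$-simple.

Call a random vector $Y'$ a *competitor* if it has a density and $(X,Y')$ is a limit in law of pairs $(X,X+w_\omega(X,Y))$. Here $\omega$ is independent of $X$, each $w_\omega$ is a network of size at most $m_0$, and $|w_\omega(x,T_k(x))|\le\Lambda:=\ell_i+m_0$ for all $x$.

**Lemma A.4.** *Every competitor satisfies*
$$\frac{d_k^2}{2a}+F_{m_i}(P_{k+1})\le\frac{\mathbb E|Y'-X|^2}{2a}+F_s(\operatorname{Law}Y')+4\delta.$$

*Proof.* Fix one random network $w_\omega$. Since $P_k$ has a density, we can cut $\mathbb R^n$ along the first coordinate into $M=m_0^{\gamma-2}$ slabs of equal mass. Let $\chi_j$ be a trapezoid function supported in slab $j$ and equal to one outside a transition region. Choose these regions to have total mass so small that the errors they cause below are at most $\delta/2$.

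Draw independent copies $\omega_1,\dots,\omega_M$. Let $w(x)$ be the sum over $j$ of $w_{\omega_j}(x,T_k(x))$, clipped coordinatewise to $[-\Lambda\chi_j(x),\Lambda\chi_j(x)]$. The subnetwork for $T_k$ is needed only once. So $w$ has size at most $\ell_i+M(m_0+2n+4)\le\ell_{i+1}$, and $|w|\le\Lambda\le\ell_{i+1}$.

The gradient of $w$ takes finitely many values, so $T=\mathrm{id}+\lambda w$ belongs to $\mathcal T_{\ell_{i+1}}$ for all but finitely many $\lambda\in(0,1)$. By Fubini's theorem, for almost every $\lambda$ this holds almost surely.

Put $Y_\lambda=X+\lambda w_\omega(X,Y)$. Apart from the transition regions, the expected transport cost of $T$ is that of $Y_\lambda$. By Jensen's inequality, the expected uniform deviation of $\int f'(u)\,d(T\sharp P_k)$ from its mean is at most the deviation obtained by drawing one independent point in each slab. By Lemma A.1, this is at most $m_0^{C_0}M^{-1/2}\le\delta/2$. Consequently
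$$\mathbb E\,\Psi_k(T;s)\le\frac{\mathbb E|Y_\lambda-X|^2}{2a}+F_s(\operatorname{Law}Y_\lambda)+\delta .$$
Together with (5), this proves the inequality for $Y_\lambda$.

Now let $\lambda\to1$ along the sequence defining $Y'$. The costs converge because the displacements are bounded. Each superlevel set of a critic in $\mathcal H_s$ is a disjoint union of at most $2^s$ convex sets. Weak convergence to an absolutely continuous law is uniform over convex Borel sets (Ranga Rao, 1962). Hence $F_s$ converges too. ∎

### A.5 Proof of Proposition 4.5

We use induction on $k$. Thus we may assume that $\int g\,dP_k=\langle g,r_k\rangle+o(1)$ for bounded simple $g$, with $1/\beta\le r_k\le\beta$. Write $P=P_{k+1}$.

**Step 1: a small critic is nearly optimal.** Taking $T=T_k$ in (5) gives $F_{m_i}(P)\le F_s(P)+3\delta$. So some $u\in\mathcal H_s$ satisfies $\mathcal V(P,u)\ge F_{m_i}(P)-4\delta$. Put $h=f'(u)$.

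Any simple $I$-valued function $u'$ can be approximated within $\delta$, outside a set of $(P+Q)$-measure $\delta$, by an $I$-valued network of size at most $s^\gamma=m_i$. Therefore
$$\mathcal V(P,u')\le F_{m_i}(P)+o(1).\tag{18}$$
Let $h'$ be simple with values in $f'(I)$. Apply (18) to $u'=(f')^{-1}(h+\lambda(h'-h))$. Since $f^*$ is $C^2$ on $f'(I)$ and $(f^*)'(h)=u$, choosing $\lambda$ small gives
$$\int(h'-h)\,d(P-uQ)\le o(1).\tag{19}$$

**Step 2: mass moves down the critic.** Toss an independent coin with success probability $\lambda$. Set $Y'=X$ if it succeeds and $u(Y)>u(X)$, and set $Y'=Y$ otherwise. This is a competitor. Indeed, it has a density, and the switch is the limit of clipping $Y-X$ at a level given by an increasingly steep ramp in $u(Y)-u(X)$. Its cost is at most that of $Y$.

Let $u'\in\mathcal H_s$, $h'=f'(u')$ and $\Theta=\mathbb E(h(Y)-h(X))_+$. Then
$$\mathbb Eh'(Y')\le\int\big(h'+\lambda(h-h')_+\big)dP+\lambda\,\mathbb E|h'-h|(X)-\lambda\Theta .$$
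The function $h'+\lambda(h-h')_+$ takes values in $f'(I)$, so (19) applies to it. The induction hypothesis gives $\mathbb E|h'-h|(X)\le\beta\|h'-h\|+o(1)$. Strong convexity of $f^*$ on $f'(I)$ gives
$$\int\Phi(u')\,dQ\ge\int\Phi(u)\,dQ+\langle u,h'-h\rangle+c\|h'-h\|^2 .$$
Combining these three facts,
$$\mathcal V(\operatorname{Law}Y',u')\le\mathcal V(P,u)-\lambda\Theta+C\lambda\|h'-h\|-c\|h'-h\|^2+o(1).$$
Take the supremum over $u'$ and apply Lemma A.4. This yields $\lambda\Theta\le C\lambda^2+o(1)$, and hence $\Theta=o(1)$.

**Step 3: maximum principle.** Let $r$ be $u$ clipped to $[1/\beta,\beta]$, and put $\eta=h-f'(r)$. Then $\eta$ is a nondecreasing $1$-Lipschitz function of $h$. By (19) with $h'=f'(r)$, Step 2 and the induction hypothesis,
$$\langle\eta,u\rangle-o(1)\le\int\eta\,dP\le\int\eta\,dP_k+o(1)=\langle\eta,r_k\rangle+o(1).$$
Since $1/\beta\le r_k\le\beta$, we have $\eta(u-r_k)\ge\eta(u-r)\ge c\eta^2$ pointwise. Thus $\|\eta\|=o(1)$ and $\int\eta\,dP=o(1)$. It follows that $\mathcal V(P,r)=F_{m_i}(P)+o(1)$.

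The values of $f'(r)$ stay at a positive distance from the endpoints of $f'(I)$. For bounded simple $g$ we may therefore apply (18) to $(f')^{-1}(f'(r)\pm\lambda g)$ with $\lambda$ small. This gives the first identity in (6), with $r_{k+1}=r$. Taking $g=f'(r)$ gives the second. ∎

### A.6 Proof of Proposition 4.6

For a finite measure $\nu$, let $\bar F(\nu)$ be the supremum of $\mathcal V(\nu,u)$ over all measurable $I$-valued $u$. If $\kappa$ is $I$-valued, then $\bar F(\kappa Q)=\int f(\kappa)\,dQ$. Jensen's inequality for $f^*$ gives $\bar F(\nu e^{tL})\le\bar F(\nu)$. Put $\sigma=\delta/D$.

We use two Markov kernels $\mathsf K$. Each preserves bounded simple functions, and each can be simulated by a random network to total variation error $o(1)$. For large $\gamma$, applying the simulation to $X_j$, with $j\in\{k,k+1\}$, gives a competitor $Y'$. Test (6) with $\mathsf Kf'(u)$ for $u\in\mathcal H_s$. Lemma A.4 then gives
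$$\frac{d_k^2}{2a}+\int f(r_{k+1})\,dQ\le\frac{\mathbb E|Y'-X|^2}{2a}+\bar F\big((r_jQ)\mathsf K\big)+o(1).\tag{20}$$

**Proof of (7).** Running the Langevin diffusion for time $\tau$ would move points by about $\sqrt{n\tau}$, which is too far. We instead use a nearly deterministic transport, as in Dacorogna and Moser (1990). With $r=r_{k+1}$, set
$$\varphi=-\int_\sigma^\tau e^{tL}r\,dt,\qquad\kappa_t=(1-t)e^{\sigma L}r+te^{\tau L}r,\qquad b_t=\frac{\nabla\varphi+\sigma\nabla\kappa_t}{\kappa_t}.$$
By (13), the field $b$ satisfies the hypotheses of Lemma A.3 with $b_*=C\sqrt\tau=Ca$. Since $\partial_t\kappa_t=-L\varphi$, the measures $\kappa_tQ$ solve the Fokker–Planck equation of (17). The drift is Lipschitz, so they are its marginals when it starts from $\kappa_0Q$.

Let $\mathsf K$ be $e^{\sigma L}$ followed by (17). Then $(rQ)\mathsf K=(e^{\tau L}r)Q$. By Lemma A.3, its simulation from $Y$ satisfies $(\mathbb E|Y'-Y|^2)^{1/2}\le Ca+o(1)$. Since $d_k\le C\sqrt a$, inequality (20) gives
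$$\int\big(f(r)-f(e^{\tau L}r)\big)dQ\le C\sqrt a+o(1).$$
The function $f(x)-cx^2$ is convex on $I$. By Jensen's inequality and the spectral theorem, the left side is at least
$$c\big(\|r\|^2-\|e^{\tau L}r\|^2\big)\ge c\|r-e^{\tau L}r\|^2 .$$
This proves (7).

**Proof of (8) and (9).** For $|\lambda|A\le1/2$, the map $S=\mathrm{id}+\lambda\nabla\psi$ is a diffeomorphism. Its Jacobian relative to $Q$ is $\mathcal J=e^{V-V\circ S}\det\nabla S$. Using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
$$-\lambda^2|\nabla^2\psi|_{\rm HS}^2-CA^2\lambda^2\le\log\mathcal J-\lambda L\psi\le CA^2\lambda^2 .$$
By (14), $\|\nabla^2\psi\|\le CA$. Since $\log\mathcal J\le C$, it follows that $\|\mathcal J-1-\lambda L\psi\|_{L^1(Q)}\le CA^2\lambda^2$.

For any $I$-valued $u$, put $\bar u=u\circ S$. A change of variables gives
$$\begin{aligned}\mathcal V(S\sharp(r_jQ),u)&=\mathcal V(r_jQ,\bar u)-\int\Phi(\bar u)(\mathcal J-1)\,dQ\\&\le\int f(r_j)\,dQ-c\|\bar u-r_j\|^2-\lambda\langle\Phi(r_j),L\psi\rangle+CA|\lambda|\,\|\bar u-r_j\|+CA^2\lambda^2 .\end{aligned}$$
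Let $\mathsf K$ be $S$ followed by $e^{\sigma L}$. Taking the supremum over $u$,
$$\bar F((r_jQ)\mathsf K)\le\int f(r_j)\,dQ-\lambda\langle\Phi(r_j),L\psi\rangle+CA^2\lambda^2 .$$

The function $\mathsf Kg=(e^{\sigma L}g)\circ S$ is simple. To simulate $\mathsf K$, replace $\nabla\psi$ by a network from Lemma A.2 and then use Lemma A.3. By (13), an error $\eta$ in $S(x)$ costs at most $C\eta/\sqrt\sigma$ in total variation. The resulting competitor is $Y'=S(X_j)+o(1)$ in $L^2$, uniformly in $\lambda$.

With $j=k+1$, inequality (20) becomes
$$0\le\lambda\Big(\frac1a\mathbb E[(Y-X)\cdot\nabla\psi(Y)]-\langle\Phi(r_{k+1}),L\psi\rangle\Big)+\frac{CA^2\lambda^2}{a}+o(1).$$
Small values of $\lambda$ of both signs give (8). Taking $j=k$ and $\lambda=a$ gives (9). ∎

### A.7 Proof of Proposition 4.7

We first show that the exact solution can be used in test functions.

**Lemma A.5.** *For $t\le t_*+1$ there is a $D$-simple function $\tilde\rho_t$ with values in $[1/\beta,\beta]$ and $\|\tilde\rho_t-\rho_t\|\le\delta$.*

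*Proof.* We use a regularization in the spirit of Berger et al. (1979). For small $\vartheta$, let
$$L_\vartheta=\frac{e^{\vartheta L}-1}{\vartheta}=\mathsf AL,\qquad\mathsf A=\frac1\vartheta\int_0^\vartheta e^{tL}dt .$$
Solve $\partial_t\hat\rho=L_\vartheta\Phi(\hat\rho)$ with $\hat\rho_0=\rho_0$. This is an ordinary differential equation in the space of bounded functions, with Lipschitz constant $C/\vartheta$. Euler's method approximates it uniformly in a number of steps that depends only on $\vartheta$, the accuracy and $f,\beta,t_*$. Its iterates are $D$-simple by Lemmas A.2 and A.3.

Put $z=\hat\rho-\rho$ and $y_t=\int_0^t(\Phi(\hat\rho)-\Phi(\rho))$. Then
$$z_t=L_\vartheta y_t+(\mathsf A-1)(\rho_t-\rho_0).$$
By (15), the last term has norm at most $C\sqrt\vartheta$. Pair the identity with $\partial_ty$ and integrate in time. Since $L_\vartheta$ is self-adjoint and nonpositive, we get
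$$c\int_0^{t_*+2}\|z\|^2dt\le C\sqrt\vartheta\int_0^{t_*+2}\|z\|\,dt .$$
So $\int\|z\|^2dt\le C\vartheta$. Hence some $t'\in[t,t+\sqrt\vartheta]$ has $\|\hat\rho_{t'}-\rho_t\|\le C\vartheta^{1/4}$. Take $\vartheta=c\delta^4$, and clip an Euler approximation of $\hat\rho_{t'}$. ∎

Now define
$$z_k=r_k-\rho_{ka},\qquad\mathsf R=\int_\tau^1e^{tL}dt,\qquad\|z\|_*^2=\langle z,\mathsf Rz\rangle .$$
For $\tau\le t\le1/2$ we have $\mathsf R\ge te^{2tL}$, so
$$\|e^{tL}z\|^2\le\|z\|_*^2/t.\tag{21}$$

Take $g=r_{k+1}-\tilde\rho_{(k+1)a}$ and $\psi=\mathsf Rg$. This function is $s_k$-simple, so it can be tested against both $P_k$ and $P_{k+1}$. We have $L\psi=(e^L-e^{\tau L})g$. By (13), $|\nabla\psi|\le C$ and $|\nabla^2\psi|_{\rm op}\le C\log(1/a)$. Combining (6), Taylor's formula, (8) and (1),
$$\langle z_{k+1}-z_k,\mathsf Rg\rangle=\int_{ka}^{(k+1)a}\big\langle\Phi(r_{k+1})-\Phi(\rho_t),(e^L-e^{\tau L})g\big\rangle dt+O\big(d_k^2\log\tfrac1a\big)+o(1).$$
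We make three replacements:

- $g$ by $z_{k+1}$, at cost $o(1)$;
- $\rho_t$ by $\rho_{(k+1)a}$, at cost $Ca^{3/2}$;
- $e^{\tau L}z_{k+1}$ by $z_{k+1}$, at cost $Ca^{5/4}+o(1)$, by (7) and (15).

Since $c\le\Phi'\le C$, the remaining main term is at most
$$-ca\|z_{k+1}\|^2+Ca\|z_{k+1}\|\,\|e^Lz_{k+1}\| .$$
By (21), $\|e^Lz\|^2\le2\|z\|_*^2$. Young's inequality therefore gives
$$\|z_{k+1}\|_*^2-\|z_k\|_*^2+ca\|z_{k+1}\|^2\le Ca\|z_{k+1}\|_*^2+C\big(a^{5/4}+d_k^2\log\tfrac1a\big)+o(1).$$
We have $z_0=0$ and $\sum_kd_k^2\le Ca$. By the discrete Gronwall inequality,
$$\max_k\|z_k\|_*^2+a\sum_k\|z_k\|^2\le Ca^{1/4}+o(1).$$
This proves the first claim.

For the second, convexity gives $\int f(r_k)\,dQ\ge\mathcal F(P^*_{ka})+\langle p_{ka},z_k\rangle$. By (15) and (21) with $t=a^{1/8}$,
$$|\langle p_{ka},z_k\rangle|\le C\|e^{tL}z_k\|+C\sqrt t\le Ca^{1/16}+o(1).\qquad∎$$

### A.8 Proof of Proposition 4.8

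Put $\theta=a^{1/4}$ and
$$\mathsf M=\frac1\theta\int_\theta^{2\theta}e^{tL}dt,\qquad\psi_k=-\mathsf Mf'(\tilde\rho_{ka}),\qquad v_k=\nabla\psi_k .$$
Since $L\mathsf M=(e^{2\theta L}-e^{\theta L})/\theta$, Proposition 4.6 applies to $\psi_k$ with $A=C/\theta$.

For $t\in[ka,(k+1)a]$ we have $\|f'(\tilde\rho_{ka})-p_t\|\le C\sqrt a$. The spectral theorem gives
$$\|v_k-v_t^*\|\le C\sqrt\theta\,\|Lp_t\|+C\sqrt{a/\theta},\qquad\|L\psi_k\|\le\|Lp_t\|+C\sqrt a/\theta .$$
By (15),
$$\sum_k\int_{ka}^{(k+1)a}\|v_k-v_t^*\|^2dt\le C\theta,\qquad a\sum_k\|L\psi_k\|^2\le C.\tag{22}$$
Together with (14), this proves (11).

Fix $k'\le K$, and let $\mathcal E$ be the quantity in (16) at time $k'a$. For either choice $j=k$ or $j=k+1$, we claim that
$$a\sum_{k<k'}\mathbb E|v_k(X_j)|^2\quad\text{and}\quad a\sum_{k<k'}\langle\Phi(r_j),L\psi_k\rangle\quad\text{both equal}\quad\mathcal E+O(a^{1/8})+o(1).\tag{23}$$
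First, (6) replaces the law of $X_j$ by $r_jQ$. Next, (10), (11), (22) and Cauchy–Schwarz replace $r_j$ by $\rho_t$, for $t\in[ka,(k+1)a]$, at total cost $Ca^{1/8}+o(1)$. Finally, $\langle\Phi(\rho_t),L\psi_k\rangle=\langle\rho_tv_t^*,v_k\rangle$, and (22) replaces $v_k$ by $v_t^*$ at cost $C\sqrt\theta$. This proves (23).

Now expand
$$\frac{\mathbb E|X_{k+1}-X_k-av_k(X_{k+1})|^2}{2a}=\frac{d_k^2}{2a}-\mathbb E[(X_{k+1}-X_k)\cdot v_k(X_{k+1})]+\frac a2\mathbb E|v_k(X_{k+1})|^2 .$$
Use (9) for the first term and (8) for the second, then sum over $k<k'$. By (23), the main terms add up to $(\frac12-1-1+\frac12)\mathcal E=-\mathcal E$. The remainders from (9) total at most $Ca/\theta^2=C\sqrt a$. Using (16),
$$\frac1{2a}\sum_{k<k'}\mathbb E|X_{k+1}-X_k-av_k(X_{k+1})|^2+\int f(r_{k'})\,dQ-\mathcal F(P^*_{k'a})\le Ca^{1/8}+o(1).$$
By (10), the energy difference on the left is at least $-Ca^{1/16}-o(1)$. So both the sum of squares and the absolute energy difference are at most $Ca^{1/16}+o(1)$. With (6), this proves (4).

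Replacing $v_k(X_{k+1})$ by $v_k(X_k)$ costs at most $CaA^2\sum_kd_k^2\le Ca^{3/2}$. Thus $a^{-1}\sum_k\mathbb E|\zeta_k|^2\le Ca^{1/16}+o(1)$, and Cauchy–Schwarz gives the first half of (12). For the second half, write
$$\zeta_k'=\int_{ka}^{(k+1)a}\big[(v_t^*-v_k)(Z_t)+v_k(Z_t)-v_k(Z_{ka})\big]dt .$$
The law of $Z_t$ is at most $\beta Q$, and $(\mathbb E|Z_t-Z_{ka}|^2)^{1/2}\le Ca$ by (15). So (22) gives
$$\sum_k(\mathbb E|\zeta'_k|^2)^{1/2}\le C\sqrt\theta+CAa\le Ca^{1/8}.\qquad∎$$

### A.9 Proof of Theorem 4.2 and Corollary 4.3

Put $\iota=a^{1/32}$ and $j_*=\lceil\log_2(1/\iota)\rceil$. Take $\delta$ small enough that every $o(1)$ term below and in (12) is at most $\iota$.

**A two-point inequality.** Let $U_t^x$ be the diffusion with generator $L$ started at $x$. Define
$$G_k(x)=|v_k(x)|^2+\sum_{j=0}^{j_*}4^j\,\mathbb E\big|v_k(U^x_{4^{-j}})-v_k(x)\big|^2 .$$
For a bounded vector field $v$,
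$$\mathbb E|v(U_t^x)-v(x)|^2=\big(e^{tL}|v|^2-2v\cdot e^{tL}v+|v|^2\big)(x).$$
This formula shows that $G_k$ is bounded and $D$-simple. Its integral against $Q$ is $2\langle v,(1-e^{tL})v\rangle\le2t\|\nabla v\|^2$. So (6) and (11) give
$$a\sum_k\mathbb E\big[G_k(X_k)+G_k(Z_{ka})\big]\le C\log(1/a).\tag{24}$$

We claim that for all $x,y$,
$$|v_k(x)-v_k(y)|\le C\,(|x-y|+\iota)\big(\sqrt{G_k(x)}+\sqrt{G_k(y)}\big).\tag{25}$$
By (13), if $|x-y|\le c2^{-j}$, then $U^x_{4^{-j}}$ and $U^y_{4^{-j}}$ can be coupled to agree with probability at least $1/2$. The triangle inequality on that event gives
$$\tfrac12|v_k(x)-v_k(y)|\le2^{-j}\big(\sqrt{G_k(x)}+\sqrt{G_k(y)}\big).$$
When $|x-y|\le c$, choosing the largest admissible $j\le j_*$ proves (25). When $|x-y|>c$, it follows from $|v_k|\le\sqrt{G_k}$.

**Stability.** Put $\xi_k=X_k-Z_{ka}$, so that $\xi_0=0$ and
$$\xi_{k+1}-\xi_k=a\big(v_k(X_k)-v_k(Z_{ka})\big)+\zeta_k-\zeta_k' .$$
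By concavity of the logarithm and (25),
$$\log\frac{\iota+|\xi_{k+1}|}{\iota+|\xi_k|}\le\frac{|\zeta_k|+|\zeta_k'|}{\iota}+Ca\big(\sqrt{G_k(X_k)}+\sqrt{G_k(Z_{ka})}\big).$$
Let $\xi_*=\max_k|\xi_k|$. Summing, and using (12), (24) and Cauchy–Schwarz,
$$\mathbb E\log(1+\xi_*/\iota)\le C\sqrt{\log(1/a)} .$$
Markov's inequality gives $\mathbb P(\xi_*>\sqrt\iota)\le C(\log(1/a))^{-1/2}$.

To pass to second moments, note that $\xi_*\le H_1+H_2$, where
$$H_1=a\sum_k\big(|v_k(X_k)|+|v_k(Z_{ka})|\big),\qquad H_2=\sum_k\big(|\zeta_k|+|\zeta_k'|\big).$$
Testing (6) with $|v_k|^4$ and using (11) gives $\mathbb EH_1^4\le C$. By (12), $\mathbb EH_2^2\le C\iota^2$. Therefore
$$\mathbb E\xi_*^2\le\iota+2\,\mathbb EH_2^2+2(\mathbb EH_1^4)^{1/2}\,\mathbb P(\xi_*>\sqrt\iota)^{1/2}\le C(\log(1/a))^{-1/4}.$$
This is (3), and (4) was proved in Section A.8. The theorem follows. ∎

**Proof of Corollary 4.3.** By (1) and the Poincaré inequality,
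$$\frac d{dt}\|\rho_t-1\|^2=-2\int\Phi'(\rho_t)|\nabla\rho_t|^2dQ\le-c\|\rho_t-1\|^2,$$
where $c$ depends only on $f$ and $\beta$. The linear interpolation between $\rho_t$ and $1$ is bounded below by $1/\beta$. The Benamou–Brenier formula along this path gives
$$W_2^2(P_t^*,Q)\le\beta\,\big\langle\rho_t-1,(-L)^{-1}(\rho_t-1)\big\rangle\le\beta^2\|\rho_t-1\|^2 .$$
Choose $t_*$ so that $W_2(P_t^*,Q)\le\varepsilon/2$ for all $t\ge t_*$. Then choose $a$ so that the right side of (3) is at most $\varepsilon^2/4$. The bounds on the network sizes and on $N$ follow from (2). ∎
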